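\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{E_{\mathrm{img}}}
\newcommand{\Lt}{\mathcal{L}_{\mathrm{tar}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{src}}}
\newcommand{\Le}{\widehat{\mathcal{L}}_{\mathrm{src}}}
\newcommand{\Ph}{\widehat{\Phi}}
\newcommand{\gn}{\gamma_{\mathrm{n}}}
\newcommand{\rn}[1]{\big\|#1\big\|_{[r]}}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\re}{Re}
\begin{document}
\title{Sharp Generalization Bounds for Through-the-Wall Radar Human Activity Recognition Beyond the Wavelength Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Through-the-wall radar (TWR) human activity recognition (HAR) must remain accurate when the person, the view, or the wall changes. However, the structured target-risk bound of Gao measures these changes in wavelengths, so its shift term grows at least linearly with the carrier frequency $f_c$. In this paper, a bound that is never larger is proved for the same echo model and the same bounded-weight networks, and it is extended to multiple channels. First, for all three image representations, the physical shift is shown to cost only $O(\varepsilon+\gamma\min\{1,\Phi\})$ times the scale of the scores. Here $\varepsilon$ is the mismatch in gain and in resolution cells, $\Phi$ is the carrier-phase mismatch, and $\gamma\le1$. Then, for a pulse rate that scales with the carrier, $\gamma$ is shown to decay as $f_c^{-1/4}$ when the radial velocities and their differences have bounded densities, and as $f_c^{-1/3}$ for sinusoidal motion with a random starting phase. Finally, a matching minimax lower bound is derived. It shows that both terms are necessary and that the exponent $1/4$ is optimal.
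\end{abstract}

\begin{IEEEkeywords}
Through-the-wall radar, human activity recognition, generalization error bound, large sieve, minimax lower bound.
\end{IEEEkeywords}

\section{Introduction}
In through-the-wall radar (TWR) human activity recognition (HAR), a classifier is trained on radar images from one setting and is then used in another. Three changes are typical. A new person moves the scattering centers of the body, a new view changes their radial projections, and a new wall attenuates and delays the echo. Gao \cite{Gao} placed these changes in one learning model and proved a target-risk bound with a separate term for each of them. That bound is the main theorem of \cite[Sec.~III-B]{Gao}. All three terms contain the carrier frequency $f_c$ as a factor, because the complex echoes are compared sample by sample. The bound also contains a joint approximation error and a noise floor, which remain even when the two domains coincide. A multiple-input multiple-output (MIMO) extension and a lower bound were left open in \cite[Sec.~IV-D]{Gao}.

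General domain-adaptation theory does not remove the dependence on the carrier. Divergence and transport bounds were given in \cite{BenDavid,Courty}, and it is known that the joint approximation error can be dropped when features and labels are transported together \cite{Andeol}. Yet a displacement of a fraction of a wavelength can change the interference between scatterers completely, and the Wasserstein distance between the image laws is then large. A related high-frequency instability of Fourier moduli is discussed in \cite{Anden}. Zheng \cite{Zheng} recently studied sample complexity and cross-subject generalization for coherent measurements, assuming Gaussian speckle and a scene that is constant within a window. Carrier phases are averaged out by that model, whereas in \cite{Gao} they are determined by the motion. It thus remains to be decided how much a shift of many wavelengths can change the risk.

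In this paper, the image is split into the envelopes of the individual scatterers and their interference terms. The interference terms are large, but their energy is spread over many directions once the motion varies between trials. A first layer of bounded Frobenius norm can retain only a few of these directions. Two existing ideas are used to make this precise. The discrepancy is a first-moment variant of the subspace robust Wasserstein distance of Paty and Cuturi \cite{Paty}. It is estimated by Gallagher's method for the large sieve \cite{Gallagher}. Other large-sieve estimates in signal analysis appear in \cite{Donoho,Abreu}.

Three contributions are made.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item \textbf{Structured Bound Beyond the Wavelength Scale:} Theorem~\ref{thm:main} holds for any number of channels. The carrier-phase contribution of the person and the view saturates, and the common carrier phase of the wall does not contribute. No randomness of the motion is required.
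\item \textbf{Decay with the Carrier Frequency:} Under explicit conditions on the variability of the motion, Theorems~\ref{thm:quarter} and~\ref{thm:phase} show that the carrier-phase contribution tends to zero as $f_c$ grows.
\item \textbf{Matching Lower Bound:} Theorem~\ref{thm:lower} determines, up to constants, the worst-case risk gap and the minimax excess target risk for noise-free range-time maps of two scatterers. Corollary~\ref{cor:sharp} gives domains whose risk gap vanishes although their Wasserstein distance does not.
\end{enumerate}

The model is set out in Section II, and the bounds are proved in Section III. Section IV compares them with \cite{Gao} and states their scope. Section V gives the conclusion.

\section{TWR-HAR Problem Formulation}
Throughout, $\mathrm e(x)=e^{j2\pi x}$, $\lambda_c=c/f_c$, and $k=2\pi/\lambda_c$. Vector norms are Euclidean, and $\eta\cdot x=\sum_i\eta_ix_i$. The product $xy$, the conjugate $x^*$, and the squared modulus $|x|^2$ of vectors are taken entrywise, so that $\|xy\|\le\|x\|\|y\|$.

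\subsection{Human Kinematic and TWR Echo Model}
A domain is a triple consisting of a person, a view, and a wall. During activity $a\in\{1,\ldots,C\}$, the body has $M$ scatterers with continuously differentiable trajectories $\mathbf r_m(t)$, where $\|\mathbf r_m\|\le B_r$ and $\|\dot{\mathbf r}_m\|\le B_v$. Trajectories and reflectivities may depend on a random trial variable $\zeta$, such as the starting phase or the pace. Given $a$, its law is common to all domains. Deterministic motion is the case of a constant $\zeta$.

The radar has $N_c$ channels. In the far-field model, the path length and the delay in channel $n$ are
\begin{equation}\label{eq:far}
d_{n,m}(t)=-2\mathbf u_n\cdot\mathbf r_m(t),\qquad \tau_{n,m}(t)=\tau_n+d_{n,m}(t)/c,
\end{equation}
where $\mathbf u_n$ is the mean of the unit transmit and receive directions, and $\tau_n$ is the sum of the reference delay and the wall delay. The range-processed echo of scatterer $m$ is
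\begin{equation}\label{eq:echo}
v_m(t)=\Big(g_{n,m}(t)\,e^{-jkd_{n,m}(t)}\,\boldsymbol\chi\big(\tau_{n,m}(t)\big)\Big)_{n=1}^{N_c},\qquad |g_{n,m}|\le B_\Gamma .
\end{equation}
The gain $g_{n,m}$ is the product of the system coefficient, the time-varying reflectivity, the spreading loss, and $A_{\mathrm w,n}\mathrm e(-f_c\tau_n)$, where $A_{\mathrm w,n}$ is the wall transmission factor.

Let $\chi_u$ be the waveform autocorrelation. For the range-time map (RTM), the range kernel is $\boldsymbol\chi(\tau)=(\chi_u(i\Delta_\tau-\tau))_{0\le i<N_\tau}$. For the Doppler-time map (DTM) and the micro-Doppler signature, it is the sum of these entries. Let $K,\Omega>0$ satisfy
\begin{equation}
\|\boldsymbol\chi(\tau)\|\le K,\qquad \|\boldsymbol\chi(\tau)-\boldsymbol\chi(\tau')\|\le K\Omega|\tau-\tau'|.
\end{equation}
Such constants exist because, as in \cite{Gao}, $\chi_u$ is Lipschitz and $|\chi_u|\le B_\chi$. For an RTM with a waveform band-limited to $[-B/2,B/2]$ and $\Delta_\tau\le1/B$, the sampling theorem gives $K^2=\|\chi_u\|_{L^2}^2/\Delta_\tau$ and $\Omega=\pi B$.

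The record has $L$ pulses at times $t_\ell=\ell\Delta_t$, and $v_m[\ell]=v_m(t_\ell)$. The observation $z[\ell]$ is $\sum_mv_m[\ell]$ plus a disturbance consisting of clutter and noise. The disturbance is independent of $(a,\zeta)$, and its entries may be correlated. For $N_c=1$, this is the echo model of \cite{Gao}.

\subsection{Radar Image Generation and Feature Representation}
Let $\langle z\rangle=L^{-1}\sum_\ell z[\ell]$ denote the slow-time mean. For a window length $L_w$, a matrix $\mathbf T$, and a set $\mathcal I\subseteq\{0,\ldots,L-L_w\}$ of $P$ frame positions, define
\begin{equation}\label{eq:image}
(\mathcal Tz)[\ell]=\mathbf T\big(z[\ell],\ldots,z[\ell+L_w-1]\big),\qquad
\boldsymbol\varphi=\Big(\big|\mathcal T(z-\langle z\rangle)[\ell]\big|^2\Big)_{\ell\in\mathcal I}.
\end{equation}
The RTM has $L_w=1$, $\mathbf T=\mathbf I$, and $P=L$. For the DTM, $\mathbf T$ is a windowed Fourier matrix. For the micro-Doppler signature, its low-frequency rows are set to zero. In the MIMO case, $\mathbf T$ may also include channel coupling and beamforming. Put
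\begin{equation}
V=\sqrt{N_c}\,KB_\Gamma,\qquad Y=\|\mathbf T\|_2\sqrt{L_w}\,V,\qquad \Ei=(MY)^2\sqrt P .
\end{equation}
Then $\|v_m[\ell]\|\le V$ and $\|(\mathcal Tv_m)[\ell]\|\le Y$. A noise-free image has norm at most $4\Ei$.

The images are unchanged when $z$ is multiplied by a constant of modulus one. In each domain, this constant is chosen so that $A_{\mathrm w,1}\mathrm e(-f_c\tau_1)\ge0$. After this normalization, write $\boldsymbol\varphi=|x+w|^2$, where $x$ and $w$ are the stacked, mean-cancelled frames of the echo and of the disturbance. The law of $w$ is not affected by the normalization if the clutter is static and the noise is jointly circular.

\subsection{Bounded-Weight Network, Domain, and Risk Definitions}
The class $\mathcal H$ is that of \cite{Gao}. It consists of feedforward networks with Lipschitz activations, bounded offsets, and weight matrices satisfying $\|\mathbf A_q\|_2\le S_q$ and $\|\mathbf A_q\|_F\le F_q$. Let $J$ be the product of all $S_q$ and all activation Lipschitz constants, so that $J\Ei$ is the natural scale of the scores. The effective rank of the first layer is
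\begin{equation}
r=\max\{1,F_1^2/S_1^2\}.
\end{equation}
As in \cite{Gao}, the features are bounded, and the cross-entropy loss therefore lies in some interval $[0,B_\ell]$. Let $\Ls$ and $\Lt$ be the source and target risks, and let $\Le$ be the empirical risk of $N$ independent source samples. The standard Rademacher bound \cite[Sec.~III-A]{Gao} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\sup_{h\in\mathcal H}\big(\Ls(h)-\Le(h)\big)\le\mathfrak G:=2\mathfrak R_N+B_\ell\sqrt{\frac{\log(1/\delta)}{2N}},
\end{equation}
where $\mathfrak R_N=O(N^{-1/2})$ is the Rademacher complexity of the loss class. On this event, the bound of \cite{Gao} for a representation with Lipschitz constant $L_\upsilon$ reads
\begin{equation}\label{eq:old}
\Lt(h)\le\Le(h)+\mathfrak G+4JL_\upsilon\mathfrak E_{\mathrm{dom}}+\mathfrak C_{\mathrm{pri}}\mathfrak A_{\mathrm{pri}}+\lambda^\star .
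\end{equation}
Here $\lambda^\star=\inf_h(\Ls(h)+\Lt(h))$ and $\mathfrak C_{\mathrm{pri}}\ge2B_\ell$. The quantity $\mathfrak A_{\mathrm{pri}}$ is at least the total variation distance $\mathfrak A$ between the two activity priors. The quantity $\mathfrak E_{\mathrm{dom}}$ is the sum of the person, view, wall, and noise terms. For each activity, it bounds the expected Frobenius distance between the two mean-cancelled observations.

\subsection{Physical Mismatch and Doppler Concentration}
Target quantities carry a tilde. For a fixed activity, let $\Delta$ denote the target value minus the source value at the same $\zeta$, and let $\|\cdot\|_\infty$ denote the supremum over $n$, $\zeta$, and $t\in[0,L\Delta_t]$. For a block length $b\in\{1,\ldots,L\}$, define
\begin{align}
\varepsilon_m&=\frac{\|\Delta g_{n,m}\|_\infty}{B_\Gamma}+\Omega\|\Delta\tau_{n,m}\|_\infty+k\|\Delta(d_{n,m}-d_{1,m})\|_\infty+k(L_w-1)\Delta_t\|\Delta\dot d_{1,m}\|_\infty,\label{eq:eps}\\
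\Phi_m&=k\|\Delta d_{1,m}\|_\infty+kb\Delta_t\|\Delta\dot d_{1,m}\|_\infty .
\end{align}
The \emph{envelope mismatch} is $\varepsilon=\max_aM^{-1}\sum_m\varepsilon_m$. The \emph{phase mismatch} is $\Phi=\max_aM^{-1}\sum_m\Phi_m$, and $\Ph=\min\{1,\Phi\}$. The terms of \eqref{eq:eps} measure the relative gain change and the displacement in range cells, beamwidths, and Doppler cells. For a single-channel RTM, the last two terms vanish.

Change the person first, the view second, and the wall last, and mark the descriptors of each step by a superscript. The wall does not change $d_{n,m}$, so the triangle inequality gives
\begin{equation}\label{eq:path}
\varepsilon\le\varepsilon^{\mathrm{per}}+\varepsilon^{\mathrm{view}}+\varepsilon^{\mathrm{wall}},\qquad \Phi\le\Phi^{\mathrm{per}}+\Phi^{\mathrm{view}}.
\end{equation}
For one channel, with $T_w=(L_w-1)\Delta_t$ and $T_b=b\Delta_t$, substitution of \eqref{eq:far} yields
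\begin{equation}\label{eq:factors}
\begin{aligned}
\varepsilon^{\mathrm{per}}&\le G^{\mathrm{per}}+2\Omega\Delta_r/c+2kT_w\Delta_v,&\quad\Phi^{\mathrm{per}}&\le2k(\Delta_r+T_b\Delta_v),\\
\varepsilon^{\mathrm{view}}&\le G^{\mathrm{view}}+\Omega\big(|\Delta\tau_1|+2B_r\Delta_u/c\big)+2kT_wB_v\Delta_u,&\quad\Phi^{\mathrm{view}}&\le2k(B_r+T_bB_v)\Delta_u,\\
\varepsilon^{\mathrm{wall}}&\le G^{\mathrm{wall}}+\Omega|\Delta\tau_1|.
\end{aligned}
\end{equation}
Here $\Delta_r$ and $\Delta_v$ are the position and velocity mismatches, averaged over $m$ and maximized over $a$, and $\Delta_u=\|\Delta\mathbf u_1\|$. Each $G$ is the relative gain change of its step. In particular, $G^{\mathrm{wall}}$ involves only the change of $|A_{\mathrm w,1}|$.

Split the pulses into $\lceil L/b\rceil$ consecutive blocks of length $b$, the last one possibly shorter. The length $b$ is called \emph{admissible} if every echo is close to a pure tone on every block. Precisely, for both domains, every activity, every $m$, and every block with first index $\ell_0$, there must be a real function $\omega_m$ of $\zeta$ such that
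\begin{equation}\label{eq:adm}
\|v_m[\ell+1]-\mathrm e(\omega_m)v_m[\ell]\|\le V/b,\qquad \ell_0\le\ell<\min\{\ell_0+b+L_w,L-1\}.
\end{equation}
Put $\omega_0=0$ and $\conc(\omega)=\sup_y\mathbb P\{\operatorname{dist}(\omega-y,\mathbb Z)\le1/(2b)\}$. The \emph{Doppler concentration} $Q\le1$ is the average of $\conc(\omega_m-\omega_{m'})$ over the blocks, maximized over the two domains, the activities, and $0\le m<m'\le M$. The length $b=1$ is declared admissible with $Q=1$, so these definitions impose no condition on the motion. Finally, with $\sigma(w)^2=\|\E ww^{\mathsf H}\|_2$, define
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{1,\sqrt{rQL/P}\Big\},\qquad \gn=\frac{\sqrt r\,\sigma(w)}{MY\sqrt P},\qquad
\mathfrak N=\inf\Big\{4MY\sqrt r\,\sigma(w-\tilde w)+\E\big\||w|^2-|\tilde w|^2\big\|\Big\},
\end{equation}
where the infimum is over couplings of $w$ and $\tilde w$. Thus $r/\gn^2$ is an integrated signal-to-noise ratio, and $\mathfrak N=0$ when $w$ and $\tilde w$ have the same law.

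\section{Sharp Generalization Error Bounds under Structured TWR Domain Shifts}

\subsection{Rank-Limited Source-to-Target Generalization Bound}
For a complex random vector $X$, define the seminorm and the discrepancy
\begin{equation}
\rn{X}=\sup\big\{\E\|\mathbf AX\|:\ \mathbf A\text{ real},\ \|\mathbf A\|_2\le1,\ \|\mathbf A\|_F^2\le r\big\},\qquad
\mathcal D_r=\max_a\,\inf\rn{\boldsymbol\varphi-\tilde{\boldsymbol\varphi}},
\end{equation}
where the infimum is over couplings of the two feature laws conditional on $a$.

\begin{lemma}\label{lem:norm}
For every $X$,
\begin{equation}
\rn{\re X}\le\rn{X}\le\min\Big\{\E\|X\|,\ \sqrt r\sup_{\|\eta\|=1}\big(\E|\eta\cdot X|^2\big)^{1/2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
One has $\|\mathbf A\re X\|\le\|\mathbf AX\|\le\|X\|$. If $\eta_i$ are the rows of $\mathbf A$, then $(\E\|\mathbf AX\|)^2\le\sum_i\E|\eta_i\cdot X|^2$ and $\sum_i\|\eta_i\|^2\le r$.
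\end{proof}

The next statement is the usual coupling argument (see, e.g., \cite{Andeol}), applied after the first layer.

\begin{theorem}\label{thm:unified}
For every representation and every $h\in\mathcal H$,
\begin{equation}
|\Lt(h)-\Ls(h)|\le\sqrt2J\mathcal D_r+B_\ell\mathfrak A .
\end{equation}
In the setting of \cite{Gao}, moreover, $\mathcal D_r\le L_\upsilon\mathfrak E_{\mathrm{dom}}$.
\end{theorem}
\begin{proof}
Let $\pi$ be the softmax output. The gradient of the loss with respect to the scores has squared norm $(1-\pi_a)^2+\sum_{a'\ne a}\pi_{a'}^2\le2$. Hence the loss is a $\sqrt2J$-Lipschitz function of $\mathbf A\boldsymbol\varphi$, where $\mathbf A=\mathbf A_1/S_1$ satisfies $\|\mathbf A\|_2\le1$ and $\|\mathbf A\|_F^2\le r$. The two risks conditional on $a$ therefore differ by at most $\sqrt2J\mathcal D_r$. They lie in $[0,B_\ell]$, so the change of prior costs at most $B_\ell\mathfrak A$. The last claim follows from $\rn{X}\le\E\|X\|$ and the property of $\mathfrak E_{\mathrm{dom}}$ stated after \eqref{eq:old}.
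\end{proof}

Together with \eqref{eq:est}, this theorem implies \eqref{eq:old}. The improvement in order comes from a direct estimate of $\mathcal D_r$.

\subsection{Cross-Person, Cross-View, and Cross-Wall Bound Beyond the Wavelength Scale}
The first lemma is a large-sieve inequality for sequences that are only locally close to a tone. Their amplitudes may depend on the frequencies, and different blocks may be dependent.

\begin{lemma}\label{lem:sieve}
Let $X[\ell]$, $0\le\ell<L'\le L$, be random vectors with $\|X[\ell]\|\le A_0$. Suppose that each block has a random frequency $\omega$ such that $\|X[\ell+1]-\mathrm e(\omega)X[\ell]\|\le A_1/b$ whenever both indices lie in the block. Suppose also that the block average of $\conc(\omega)$ is at most $Q$. Then, for deterministic $\eta_\ell$ that are all scalars or all vectors,
\begin{equation}\label{eq:sieve}
\Big(\E\Big\|\sum_\ell\eta_\ell\cdot X[\ell]\Big\|^2\Big)^{1/2}\le3(A_0+A_1)\sqrt{QL}\,\Big(\sum_\ell\|\eta_\ell\|^2\Big)^{1/2}.
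\end{equation}
\end{lemma}
\begin{proof}
Consider one block, reindexed to start at zero, and let $H=\sum_s\|\eta_s\|^2$ be the sum over this block. Put $S(y)=\sum_s\eta_s\mathrm e((s-\frac{b-1}2)y)$ and $F=\|S\|^2$. The function $F$ has period one. Parseval's identity gives $\int_0^1F=H$ and $\int_0^1\|S'\|^2\le\pi^2b^2H$, so that $\int_0^1|F'|\le2\pi bH$.

Let $I_\omega$ be the interval of length $1/b$ centered at $\omega$. Integration by parts on its two halves gives Gallagher's inequality
\[
F(\omega)\le\int_{I_\omega}\big(bF+\tfrac12|F'|\big).
\]
Modulo one, each point belongs to $I_\omega$ with probability at most $\conc(\omega)$. Taking expectations yields
\begin{equation}\label{eq:gal}
\E\Big\|\sum_s\eta_s\mathrm e(s\omega)\Big\|^2\le(1+\pi)\,b\conc(\omega)H.
\end{equation}
The same bound holds for the sum over any fixed subset of the block.

Write $X[s]=\mathrm e(s\omega)\alpha_s$ and $\alpha_{-1}=0$. Then $\|\alpha_0\|\le A_0$, and $\|\alpha_s-\alpha_{s-1}\|\le A_1/b$ for $s\ge1$. Summation by parts gives
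\[
\sum_s\eta_s\cdot X[s]=\sum_i\Big(\sum_{s\ge i}\eta_s\mathrm e(s\omega)\Big)\cdot(\alpha_i-\alpha_{i-1}).
\]
By Minkowski's inequality and \eqref{eq:gal}, the root mean square of this sum is at most $(A_0+A_1)\sqrt{(1+\pi)b\conc(\omega)H}$. Now add over the blocks and apply the Cauchy--Schwarz inequality. The claim follows from $b\lceil L/b\rceil\le2L$ and $2(1+\pi)<9$.
\end{proof}

In the next two lemmas, an activity is fixed, both domains use the same $\zeta$, and the echoes and $\mathbf T$ are rescaled so that $V=Y=1$. Define
\begin{equation}
x_m=\mathcal Tv_m,\qquad X_{mm'}=x_mx_{m'}^*,\qquad \psi_m[\ell]=-k\Delta d_{1,m}(t_\ell),\qquad \mu_{mm'}=1-e^{j(\psi_m-\psi_{m'})},
\end{equation}
with $\psi_0=0$ and $\Phi_0=0$. Seminorms of frame sequences refer to the frames in $\mathcal I$.

\begin{lemma}\label{lem:osc}
For distinct $m,m'\in\{1,\ldots,M\}$,
\begin{equation}\label{eq:four}
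\begin{aligned}
\rn{X_{mm'}}&\le9\gamma\sqrt P,&\qquad\rn{\mu_{mm'}X_{mm'}}&\le9\gamma\sqrt P\,(\Phi_m+\Phi_{m'}),\\
\E\|\langle v_m\rangle\|&\le6\gamma,&\qquad\E\|\langle\mu_{m0}v_m\rangle\|&\le6\gamma\Phi_m .
\end{aligned}
\end{equation}
The two inequalities on the left also hold in the target domain.
\end{lemma}
\begin{proof}
By \eqref{eq:adm}, both $v_m$ and $x_m$ satisfy the hypotheses of Lemma~\ref{lem:sieve} with frequency $\omega_m$ and $(A_0,A_1)=(1,1)$. Hence $X_{mm'}$ satisfies them with frequency $\omega_m-\omega_{m'}$ and $(A_0,A_1)=(1,2)$.

The multiplier $\mu_{mm'}$ has modulus at most $p=k\|\Delta d_{1,m}\|_\infty+k\|\Delta d_{1,m'}\|_\infty$. Its increments are at most $\nu=k\Delta_t(\|\Delta\dot d_{1,m}\|_\infty+\|\Delta\dot d_{1,m'}\|_\infty)$, and $p+b\nu=\Phi_m+\Phi_{m'}$. The same is true for $m'=0$, with $d_{1,0}=0$. Multiplication by $\mu_{mm'}$ turns the constants $(1,A_1)$ into $(p,\,pA_1+b\nu)$. Thus $A_0+A_1\le3(\Phi_m+\Phi_{m'})$ for $\mu_{mm'}X_{mm'}$, and $A_0+A_1\le2\Phi_m$ for $\mu_{m0}v_m$.

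Apply Lemma~\ref{lem:sieve} with vectors $\eta_\ell$ that vanish outside $\mathcal I$. By Lemma~\ref{lem:norm}, each seminorm in the first row of \eqref{eq:four} is at most
\[
\min\big\{A_0\sqrt P,\ 3(A_0+A_1)\sqrt{rQL}\big\}\le3(A_0+A_1)\gamma\sqrt P .
\]
For the second row, take the scalars $\eta_\ell=1/L$ and use $\sqrt Q\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:signal}
For any number $\gamma$ for which the conclusions of Lemma~\ref{lem:osc} hold,
\begin{equation}
\rn{|x|^2-|\tilde x|^2}\le M^2\sqrt P\,\big(8\varepsilon+90\gamma\Ph\big),\qquad \max_\ell\|x[\ell]-\tilde x[\ell]\|\le2M\big(\varepsilon+2\Ph\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:echo}, $\|\tilde v_m[\ell]-e^{j\psi_m[\ell]}v_m[\ell]\|$ is at most the sum of the first three terms of \eqref{eq:eps}. Within a frame, $\psi_m$ varies by at most the fourth term. Therefore,
\begin{equation}\label{eq:align}
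\|\tilde v_m[\ell]-e^{j\psi_m[\ell]}v_m[\ell]\|\le\varepsilon_m,\qquad\|\tilde x_m[\ell]-e^{j\psi_m[\ell]}x_m[\ell]\|\le\varepsilon_m .
\end{equation}
Since $|1-e^{j\psi_m}|\le\min\{2,\Phi_m\}$, it follows that
\begin{equation}\label{eq:raw}
\Big\|\sum_m\big(v_m[\ell]-\tilde v_m[\ell]\big)\Big\|\le M\big(\varepsilon+2\Ph\big).
\end{equation}
Write $x[\ell]=x_\Sigma[\ell]-o$, where $x_\Sigma=\sum_mx_m$ and $o$ is the frame of the constant sequence $\sum_m\langle v_m\rangle$. Both vectors have norm at most $M$. Between the domains, each changes by at most the right side of \eqref{eq:raw}. This proves the second claim.

Next, $|x_\Sigma|^2=\sum_{m,m'}X_{mm'}$. By \eqref{eq:align}, every frame of $X_{mm'}-\tilde X_{mm'}-\mu_{mm'}X_{mm'}$ has norm at most $\varepsilon_m+\varepsilon_{m'}$. Since $\mu_{mm}=0$, a diagonal term contributes at most $2\varepsilon_m\sqrt P$. For $m\ne m'$, the first row of \eqref{eq:four} gives
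\[
\rn{X_{mm'}-\tilde X_{mm'}}\le\sqrt P\min\big\{\varepsilon_m+\varepsilon_{m'}+9\gamma(\Phi_m+\Phi_{m'}),\ 18\gamma\big\}.
\]
Summing over all pairs yields
\begin{equation}\label{eq:sum}
\rn{|x_\Sigma|^2-|\tilde x_\Sigma|^2}\le M^2\sqrt P\,\big(2\varepsilon+18\gamma\Ph\big).
\end{equation}

It remains to account for the mean cancellation. By \eqref{eq:align} and the second row of \eqref{eq:four},
\[
\E\|o\|\le M\min\{1,6\gamma\},\qquad \E\|o-\tilde o\|\le M\min\{\varepsilon+6\gamma\Phi,\ 12\gamma\}\le M\big(\varepsilon+12\gamma\Ph\big).
\]
The difference between $|x|^2-|\tilde x|^2$ and $|x_\Sigma|^2-|\tilde x_\Sigma|^2$ is $R=-2\re(x_\Sigma o^*-\tilde x_\Sigma\tilde o^*)+|o|^2-|\tilde o|^2$. Every frame satisfies
\[
\|R[\ell]\|\le2M\big(\varepsilon+2\Ph\big)\|o\|+4M\|o-\tilde o\|.
\]
Since $(\varepsilon+2\Ph)\min\{1,6\gamma\}\le\varepsilon+12\gamma\Ph$, one obtains $\E\|R\|\le6M^2\sqrt P(\varepsilon+12\gamma\Ph)$. Adding this to \eqref{eq:sum} proves the first claim.
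\end{proof}

The original scale is now restored, and the disturbance is included.

\begin{theorem}\label{thm:main}
For every number of channels, every image representation \eqref{eq:image}, and every admissible $b$,
\begin{equation}\label{eq:D}
\mathcal D_r\le\Ei\Big[(8+4\gn)\,\varepsilon+(90\gamma+8\gn)\min\{1,\Phi\}\Big]+\mathfrak N .
\end{equation}
Consequently, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:main}
\Lt(h)\le\Le(h)+\mathfrak G+B_\ell\mathfrak A+\sqrt2J\,\mathfrak S,
\end{equation}
where
\begin{equation}
\mathfrak S=\Ei\Big[(8+4\gn)\big(\varepsilon^{\mathrm{per}}+\varepsilon^{\mathrm{view}}+\varepsilon^{\mathrm{wall}}\big)+(90\gamma+8\gn)\min\big\{1,\Phi^{\mathrm{per}}+\Phi^{\mathrm{view}}\big\}\Big]+\mathfrak N .
\end{equation}
In the setting of \cite{Gao}, $\mathfrak S$ may be replaced by $\min\{\mathfrak S,L_\upsilon\mathfrak E_{\mathrm{dom}}\}$, and the resulting bound never exceeds \eqref{eq:old}.
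\end{theorem}
\begin{proof}
Take any coupling $(w,\tilde w)$, drawn independently of $\zeta$. Then
\[
\boldsymbol\varphi-\tilde{\boldsymbol\varphi}=\big(|x|^2-|\tilde x|^2\big)+2\re\big((x-\tilde x)w^*\big)+2\re\big(\tilde x(w-\tilde w)^*\big)+\big(|w|^2-|\tilde w|^2\big).
\]
By Lemma~\ref{lem:signal}, the first term has seminorm at most $\Ei(8\varepsilon+90\gamma\Ph)$.

Let $y$ be a function of $\zeta$ whose entries have modulus at most $y_0$. Conditioning on $\zeta$ gives $\E|\eta\cdot(yw^*)|^2\le\sigma(w)^2y_0^2\|\eta\|^2$, so $\rn{yw^*}\le\sqrt r\,\sigma(w)y_0$. By the second claim of Lemma~\ref{lem:signal}, the second term thus has seminorm at most
\[
4\sqrt r\,\sigma(w)MY\big(\varepsilon+2\Ph\big)=4\gn\Ei\big(\varepsilon+2\Ph\big).
\]
The same argument with $y_0=2MY$ bounds the third term by $4MY\sqrt r\,\sigma(w-\tilde w)$. The fourth term is bounded by its expected norm. Taking the infimum over the coupling proves \eqref{eq:D}. The remaining claims follow from \eqref{eq:est}, \eqref{eq:path}, and Theorem~\ref{thm:unified}.
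\end{proof}

The proof of \eqref{eq:D} does not use the far-field formula for $d_{n,m}$, so it also applies to exact path lengths. The seven physical features of \cite{Gao} are not of the form \eqref{eq:image}, but they are functions of the images and are covered by the following weaker estimate.

\begin{corollary}\label{cor:phy}
Let a representation be $L_\upsilon$-Lipschitz in the mean-cancelled observation and invariant under a constant phase factor. With all descriptors evaluated for the RTM and $b=1$, \eqref{eq:main} holds with
\begin{equation}
\mathfrak S=L_\upsilon\Big[MV\sqrt L\,\big(\varepsilon+2\Ph\big)+\inf\E\|w-\tilde w\|\Big].
\end{equation}
\end{corollary}
\begin{proof}
Mean cancellation is an orthogonal projection, so \eqref{eq:raw} gives $\|x-\tilde x\|\le MV\sqrt L(\varepsilon+2\Ph)$. Apply the Lipschitz property, Lemma~\ref{lem:norm}, and Theorem~\ref{thm:unified}.
\end{proof}

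\subsection{Bound Tightening via Motion Variability}
The factor $\gamma$ is now evaluated in the \emph{high-carrier regime}, in which $f_c\to\infty$ under the following conditions.
\begin{itemize}
\item The duration $T=L\Delta_t$ and the integers $M$ and $L_w$ are fixed, and $L/P=O(1)$.
\item The pulse interval satisfies $\Delta_t=O(\lambda_c)$, as is needed to avoid Doppler aliasing.
\item The functions $\dot d_{1,m}$ and $\ddot d_{1,m}$ are uniformly bounded.
\item The envelopes $e^{jkd_{1,m}}v_m$ are Lipschitz in $t$ with constant $O(V)$.
\end{itemize}
The last condition holds for uniformly Lipschitz relative gains, a fixed waveform, and an array with $\|\mathbf u_n-\mathbf u_1\|=O(\lambda_c)$. Put $D_{mm'}=d_{1,m}-d_{1,m'}$, with $d_{1,0}=0$. The hypotheses below are required in both domains, for all activities, and for all $0\le m<m'\le M$. Implied constants do not depend on $f_c$ or $r$.

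\begin{theorem}\label{thm:quarter}
Suppose that, for each $t$, the random variable $\dot D_{mm'}(t)$ has a density bounded by a fixed constant. Then, for all large $f_c$, there is an admissible $b$ for which
\begin{equation}
\gamma=O\big(\sqrt r\,f_c^{-1/4}\big).
\end{equation}
\end{theorem}
\begin{proof}
Take $b=\lfloor c_0\sqrt{\lambda_c}/\Delta_t\rfloor$ with a small constant $c_0$, so that $L_w\le b\le L$ for large $f_c$. On the block starting at $\ell_0$, let $\omega_m=-\Delta_t\dot d_{1,m}(t_{\ell_0})/\lambda_c$. In one pulse interval, the envelope changes by $O(V\Delta_t)$. The carrier phase advances by $2\pi\omega_m+O(kb\Delta_t^2)$. The left side of \eqref{eq:adm} is therefore
\[
\frac Vb\,O\big(b\Delta_t+k(b\Delta_t)^2\big)=\frac Vb\,O\big(c_0\sqrt{\lambda_c}+c_0^2\big),
\]
and $b$ is admissible when $c_0$ is small enough.

If $\omega_m-\omega_{m'}$ lies in a given arc of length $1/b$ modulo one, then $\dot D_{mm'}(t_{\ell_0})$ lies in a union of intervals of length $\lambda_c/(b\Delta_t)=O(\sqrt{\lambda_c})$. Their spacing $\lambda_c/\Delta_t$ is bounded below, so only $O(1)$ of them meet the bounded range of $\dot D_{mm'}$. Hence $Q=O(\sqrt{\lambda_c})$, and \eqref{eq:gamma} gives the claim.
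\end{proof}

Decay also occurs when the same movement is repeated in every trial and only its starting time is random.

\begin{theorem}\label{thm:phase}
Suppose that the gains and path lengths are deterministic functions of $t+\zeta$, where $\zeta$ ranges over $[0,T_0]$ with a fixed bounded density. Let the functions $d_{1,m}$ be smooth and independent of $f_c$. Suppose that, for some $q\ge2$, the derivatives of $D_{mm'}$ of orders $2,\ldots,q$ have no common zero in $[0,T+T_0]$. Then the conclusions of Theorem~\ref{thm:main} hold with $\Phi$ evaluated at $b=L$ and with
\begin{equation}
\gamma=O\big(\sqrt r\,f_c^{-1/q}\big).
\end{equation}
In particular, $q=3$ applies when every $D_{mm'}$ is an affine function plus a nonconstant sinusoid.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:signal}, it suffices to prove \eqref{eq:four} with this $\gamma$. Normalize $V=Y=1$. Each sequence in \eqref{eq:four} has the form $G(t_\ell+\zeta)$, where $G=e^{-jkD}y$ on a subinterval of $[0,T+T_0]$, $G=0$ elsewhere, and $D$ is $D_{mm'}$ or $D_{m0}$. Let $A$ be the supremum of $\|y\|$ plus the total variation of $y$.

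The phase differences $k(d_{1,m}(t+s\Delta_t)-d_{1,m}(t))$, $s<L_w$, within a frame have derivative $O(k\Delta_t)=O(1)$. Hence $A=O(1)$ for the two sequences without a multiplier. The supremum and the total variation of $\mu_{mm'}$ are $O(\Phi_m+\Phi_{m'})$, because $b\Delta_t=T$. Hence $A=O(\Phi_m+\Phi_{m'})$ and $A=O(\Phi_m)$ for the other two sequences.

Van der Corput's lemma \cite[Ch.~VIII, Prop.~2]{Stein} states that $|\int_Ie^{j\Lambda}|\le C_i\kappa^{-1/i}$ if $\Lambda$ is real and smooth, $i\ge2$, and $|\Lambda^{(i)}|\ge\kappa$ on the interval $I$. By compactness, $[0,T+T_0]$ splits into finitely many fixed intervals, on each of which some $|D^{(i)}|$ with $2\le i\le q$ is bounded below. For $\Lambda(t)=-kD(t)-2\pi ft$, the integral of $e^{j\Lambda}$ over any subinterval is thus $O(k^{-1/q})$, uniformly in $f$. If $|f|\ge C'k$ with $C'$ large, then $|\Lambda'|\ge\pi|f|$ and $|\Lambda''|=O(k)$, and integration by parts gives the bound $O(1/|f|)$. A further integration by parts against $y$ shows that the Fourier transform of $G$ satisfies
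\[
\|\widehat G(f)\|=O(Ak^{-1/q})\ \text{ for all }f,\qquad\|\widehat G(f)\|=O(A/|f|)\ \text{ for }|f|\ge C'k .
\]
Since $k\Delta_t=O(1)$, it follows that $\sum_{i\in\mathbb Z}\|\widehat G(f+i/\Delta_t)\|^2=O(A^2k^{-2/q})$ uniformly in $f$.

The function $S(f)=\sum_\ell\eta_\ell\mathrm e(ft_\ell)$ has period $1/\Delta_t$, and $\int_0^{1/\Delta_t}\|S\|^2=(L/T)\sum_\ell\|\eta_\ell\|^2$. The density bound and Plancherel's theorem now give
\[
\E\Big\|\sum_\ell\eta_\ell\cdot G(t_\ell+\zeta)\Big\|^2\le O(1)\int_{\mathbb R}\|S(f)\|^2\|\widehat G(f)\|^2\,df=O\big(A^2Lk^{-2/q}\big)\sum_\ell\|\eta_\ell\|^2 .
\]
This is \eqref{eq:sieve} with $Q$ replaced by $O(k^{-2/q})$. The last paragraph of the proof of Lemma~\ref{lem:osc} then yields \eqref{eq:four}.
\end{proof}

If both domains have the same white circular noise at a fixed per-pulse signal-to-noise ratio, then $\mathfrak N=0$ and $\gn=O(\sqrt r f_c^{-1/2})$. For fixed $r$, the whole shift term in Theorem~\ref{thm:quarter} is then $O(J\Ei(\varepsilon+f_c^{-1/4}))$, however many wavelengths separate the two domains.

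\subsection{Matching Minimax Lower Bound}
Consider a single-channel RTM without disturbance, with $M=C=2$ and equal priors. The waveform is arbitrary, and $\kappa=\chi_u(0)/K\in(0,1]$. For an integer $r\ge1$, let $\mathcal H$ consist of two-layer ReLU networks with a hidden width of at least $r$ and with $S_1=1$, $F_1=\sqrt r$, and $S_2=F_2=J$. Let $\mathcal C(b,\varepsilon,\Phi)$ be the family of source--target pairs for which $b$ is admissible, $Q\le2/b$, and the two mismatches are at most $\varepsilon$ and $\Phi$.

\begin{theorem}\label{thm:lower}
Let $L$ be a multiple of $200b$, let $f_c\ge6\Omega L/\kappa$, and let $\Ph/L\le\varepsilon\le1$. Put
\begin{equation}
\Delta^\star=J\Ei\Big(\varepsilon+\min\big\{1,\sqrt{r/b}\big\}\min\{1,\Phi\}\Big).
\end{equation}
Then, up to constants that depend only on $\kappa$,
\begin{equation}
\sup_{\mathcal C(b,\varepsilon,\Phi)}\ \sup_{h\in\mathcal H}\big(\Lt(h)-\Ls(h)\big)\asymp\Delta^\star,\qquad
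\inf_{\widehat h}\ \sup_{\mathcal C(b,\varepsilon,\Phi)}\Big(\E\Lt(\widehat h)-\inf_{h\in\mathcal H}\Lt(h)\Big)\asymp\min\{1,\Delta^\star\}.
\end{equation}
The infimum is over all randomized rules that receive the source law and the unlabeled target law and return any probabilistic classifier.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:unified} and \eqref{eq:D} give $|\Lt-\Ls|=O(\Delta^\star)$ on $\mathcal H$. The source risk minimizer thus has excess target risk $O(\Delta^\star)$, and the uniform classifier has excess risk at most $\log2$. This proves both upper bounds.

\emph{Construction of the motion.} Put $b_0=100b$ and $s=t/\Delta_t$. For $m=1,2$, let $i_m$ be uniform on $\{0,\ldots,b_0-1\}$, and let $U_m,U_m'$ be uniform on $[0,1]$. These six variables are independent and form $\zeta$. Define
\begin{equation}
\Theta_m(s)=\frac{(i_m+1/2)s}{b_0}+U_m\sin\frac{2\pi s}{b_0}+U_m'\sin\frac{4\pi s}{b_0},\qquad
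d_{1,1}=-\lambda_c\Big(\Theta_1+\frac{\phi}{2\pi}\Big),\quad d_{1,2}=-\lambda_c\Theta_2,
\end{equation}
where $\phi\in[0,1]$. Then $|\Theta_m'|\le2$, $|\Theta_m''|\le20\pi^2/b_0^2$, and $|d_{1,m}|/c\le3L/f_c$. The condition on $f_c$ therefore gives $|\chi_u(-d_{1,m}/c)|\ge\chi_u(0)/2$.

Let $\tau_1=i_0\Delta_\tau$ for some range bin $i_0$, and choose the reflectivities so that
\[
g_{1,m}=\frac{g_0\,\alpha_m(s)}{\chi_u(-d_{1,m}/c)},\qquad g_0=\frac{B_\Gamma\chi_u(0)}4,
\]
where each $\alpha_m(s)$ is $0$, $1$, or $1+\varepsilon\sin(2\pi s/b_0)$. Then $|g_{1,m}|\le B_\Gamma$ and $g_0^2\sqrt L=\kappa^2\Ei/64$. The factor $g_0/\chi_u$ is at most $B_\Gamma/2$ in modulus and is $(B_\Gamma\Omega/\kappa)$-Lipschitz in the delay. Row $i_0$ of the echo equals
\begin{equation}\label{eq:row}
g_0\big(\alpha_1(\ell)e^{j\phi}\mathrm e(\Theta_1(\ell))+\alpha_2(\ell)\mathrm e(\Theta_2(\ell))\big).
\end{equation}
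It changes sign under $\ell\mapsto\ell+b_0$. Since $2b_0$ divides $L$, mean cancellation leaves this row unchanged.

\emph{Admissibility and concentration.} Take $\omega_m=\Theta_m'(\ell_0)$. Three changes contribute to the left side of \eqref{eq:adm}. The curvature of $\Theta_m$ contributes at most $40\pi^3(b+1)V/b_0^2\le V/(4b)$. The change of $\alpha_m$ contributes at most $\pi V/b_0$. The delay changes by at most $2/f_c$, which contributes at most $(3V\Omega/\kappa)(2/f_c)\le V/L$. The sum is below $V/b$, so $b$ is admissible.

With $y=2\pi s/b_0$, one has $b_0\Theta_m'(s)=i_m+\frac12+2\pi U_m\cos y+4\pi U_m'\cos2y$. Since $\max\{|\cos y|,|\cos2y|\}\ge1/2$, one of the last two terms is uniform on an interval of length at least $\pi$. Its fractional part has density at most $2$. As $i_m$ is uniform modulo $b_0$, the variable $\Theta_m'(s)$ has density at most $2$ modulo one. By independence, so does $\Theta_1'(s)-\Theta_2'(s)$. Hence $Q\le2/b$.

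\emph{Separating scores.} Two image laws $\mathbb P_+$ and $\mathbb P_-$ and a network output $f$ are now constructed such that
\begin{equation}\label{eq:sep}
f=0\ \text{under }\mathbb P_-,\qquad0\le f\le F\ \text{under }\mathbb P_+,\qquad\E_+f\ge F/4 .
\end{equation}

For the phase term, let $\alpha_1=\alpha_2=1$, with $\phi=0$ under $\mathbb P_-$ and $\phi=\Ph$ under $\mathbb P_+$. The phase mismatch is at most $\Ph$. The envelope mismatch is at most $(2\Omega/\kappa)\Ph/(2\pi f_c)\le\Ph/L\le\varepsilon$. By \eqref{eq:row}, row $i_0$ of the image is $2g_0^2(1+\cos(\theta(\ell)+\phi))$, where $\theta=2\pi(\Theta_1-\Theta_2)$ is odd and is $b_0$-periodic modulo $2\pi$.

Put $r'=\min\{r,25b\}$. For $1\le s\le r'$, let $\eta_s$ equal $\pm\sqrt{b_0/(2L)}$ at the positions $\ell\equiv\pm s\pmod{b_0}$ of row $i_0$, and zero elsewhere. These vectors are orthonormal, and
\begin{equation}\label{eq:neuron}
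\eta_s\cdot\boldsymbol\varphi=-4g_0^2\sqrt{L/(2b_0)}\,\sin\phi\,\sin\theta(s).
\end{equation}
Since $0<2s<b_0$, averaging over $i_1$ gives $\E\sin\theta(s)=0$ and $\E\sin^2\theta(s)=1/2$. Thus $\E(-\sin\theta(s))_+=\frac12\E|\sin\theta(s)|\ge1/4$. Consequently, \eqref{eq:sep} holds for
\begin{equation}\label{eq:f}
f=\frac J{\sqrt{r'}}\sum_{s=1}^{r'}(\eta_s\cdot\boldsymbol\varphi)_+,\qquad F=4Jg_0^2\sqrt{\frac{r'L}{2b_0}}\,\sin\Ph\asymp J\Ei\min\big\{1,\sqrt{r/b}\big\}\Ph .
\end{equation}

For the envelope term, let $\phi=0$ and $\alpha_2=0$, with $\alpha_1=1$ under $\mathbb P_-$ and $\alpha_1=1+\varepsilon\sin(2\pi s/b_0)$ under $\mathbb P_+$. The envelope mismatch is at most $\varepsilon$, and the phase mismatch is zero. Let $\eta$ be the unit vector $\sqrt{2/L}\sin(2\pi\ell/b_0)$ on row $i_0$. Then $f=J(\eta\cdot\boldsymbol\varphi)_+$ vanishes under $\mathbb P_-$ and equals $F=\sqrt{2L}\,Jg_0^2\varepsilon\asymp J\Ei\varepsilon$ under $\mathbb P_+$.

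Choose the construction with the larger $F$, so that $F\asymp\Delta^\star$. In either case, the score vector $(\rho f,0)$ defines a member of $\mathcal H$ for every $|\rho|\le1$.

\emph{Risk bounds.} The last step is a label exchange, as in the impossibility results of \cite{Impossible}. Let the source person produce $\mathbb P_\pm$ for the activity $a=\pm1$. Consider two targets: the source itself, and a person for whom the two laws are exchanged. Both pairs lie in $\mathcal C(b,\varepsilon,\Phi)$. The loss of $(f,0)$ is $\log(1+e^{-af})$, and reversing the label adds $af$ to it. For the second target, the risk gap is thus $\frac12\E_+f\ge F/8$.

A learning rule receives the same information for both targets. The average of the two risks of any classifier is at least $\log2$, because $-\log p-\log(1-p)\ge2\log2$. On the other hand, $\log(1+e^{-y})\le\log2-y/4$ on $[0,1]$. With $\rho=\min\{1,1/F\}$, the scores $(\rho f,0)$ and $(-\rho f,0)$ therefore have risk at most $\log2-\min\{1,F\}/32$ on the first and second target, respectively. On one of the two targets, the expected excess risk of the rule is at least $\min\{1,F\}/32$.
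\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $r$ and the waveform, and normalize $J\Ei=1$. There are cross-person pairs with $f_c\to\infty$ and $\varepsilon=O(1/f_c)$ that satisfy the hypotheses of Theorem~\ref{thm:quarter} and for which
\begin{equation}
\sup_{h\in\mathcal H}\big(\Lt(h)-\Ls(h)\big)\asymp f_c^{-1/4}.
\end{equation}
For each activity, the source and target image laws are mutually singular, and their $1$-Wasserstein distance $W_1$ satisfies $JW_1\asymp1$.
\end{corollary}
\begin{proof}
Use the phase construction with $\Ph=1$, $L=200b^2$, $f_c=6\Omega L/\kappa$, and $\Delta_t=\lambda_c/v_0$ for a fixed speed $v_0$, and let $b\to\infty$. Then $T$ and $\lambda_cb^2$ are constant. The velocities $\dot d_{1,m}=-v_0\Theta_m'$ and the accelerations $\ddot d_{1,m}=-v_0^2\Theta_m''/\lambda_c$ are bounded, and the envelopes are uniformly Lipschitz. The velocities and their difference have densities at most $2/v_0$. Since $\varepsilon\le1/L$ and $b\asymp\sqrt{f_c}$, the order of the gap follows from \eqref{eq:f} and the upper bound in Theorem~\ref{thm:lower}.

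By \eqref{eq:neuron}, $\eta_1\cdot\boldsymbol\varphi$ vanishes under $\mathbb P_-$ and is almost surely nonzero under $\mathbb P_+$. This proves singularity. The function in \eqref{eq:f} with $r'=25b$ is $J$-Lipschitz, and its means under the two laws differ by at least a constant. Hence $JW_1$ is bounded below. It is bounded above because the images have norm at most $4\Ei$.
\end{proof}

The exponent $1/4$ is therefore optimal. Moreover, its decay cannot be obtained from the Wasserstein or total variation distance between the conditional image laws, even if that distance is computed exactly.

\section{Comparison and Discussions}
\subsection{Comparison with the Earlier Structured Bound}
For the RTM, the Lipschitz constant $L_\upsilon$ in \eqref{eq:old} is at least the radius of the admissible ball of observations. Suppose that this radius is at least the echo bound $MV\sqrt L$. The carrier-phase part of the cross-person term of \cite{Gao} is then at least
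\begin{equation}
4J\cdot MV\sqrt L\cdot M\sqrt{N_\tau L}\,\frac{4\pi B_\Gamma B_\chi}{\lambda_c}\,\Delta_r=16\pi J\Ei\,\frac{B_\chi\sqrt{N_\tau L}}{K}\,\frac{\Delta_r}{\lambda_c}.
\end{equation}
The corresponding part of Theorem~\ref{thm:main} is $O(J\Ei\gamma\Ph)$. Relative to $J\Ei$, for a fixed displacement and $L\asymp f_c$, the former grows as $f_c^{3/2}$. The latter is always bounded, and it decays under the hypotheses of Subsection III-C. For one channel, \eqref{eq:factors} also replaces the wall-delay coefficient $2\pi f_c$ by the bandwidth constant $\Omega$. All shift terms in \eqref{eq:main} vanish when the two domains coincide.

\subsection{Discussions}
Three points delimit the results.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item Some variability of the motion is necessary for a small $\gamma$. In the phase construction with $b=1$, freeze $\zeta$ at a value for which $f\ge F/4$. The resulting deterministic motion has a risk gap of order $J\Ei\min\{1,\Phi\}$.
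\item Sharpness is proved for noise-free single-channel RTMs with two scatterers. It is not claimed for the disturbance terms, for the dependence on $M$, or for Theorem~\ref{thm:phase}. Decay in $f_c$ is not proved for the seven physical features, and the estimation term $\mathfrak G$ is unchanged.
\item The factor $\gamma$ in \eqref{eq:gamma} is below one only if $rQL/P<1$, which may fail at low carrier frequencies or for first layers of large effective rank. The constants have not been optimized, and no experiments are reported.
\end{enumerate}

\section{Conclusion}
The structured generalization bound for TWR HAR has been strengthened and extended to MIMO observations. Person, view, and wall shifts have been measured in gain and in resolution cells, and the remaining carrier-phase term has been shown to saturate. Under trial-to-trial variability of the motion, this term has been shown to decrease with the carrier frequency. A minimax lower bound has established that both terms, the dependence on the effective rank, and the rate $f_c^{-1/4}$ are optimal in the worst case.

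\end{document}
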